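# Projected solutions for quasiequilibrium problems without convex constraints or quasiconvex bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract** Castellani, Giuli and Latini (2023) proved that projected solutions exist on a closed convex set $C\subseteq\mathbb R^n$ when the constraint sets and the sets of improving points are convex. We replace both convexity assumptions by homological ones, keeping their hypotheses of bounded range and closed fixed point set. The two maps must be lower semicontinuous in a homological sense, and the $k$-th reduced homology of their values must vanish outside a set whose compact subsets have dimension at most $k$. For upper semicontinuous bifunctions the condition on the improving points can be dropped, at the price of an error controlled by the persistence of the homology of the sublevel sets. Examples show that the dimension bounds and the error term are optimal, and that no degree can be omitted from the semicontinuity condition. Applications to quasioptimization and generalized Nash games are given.

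**Keywords** Quasiequilibrium problem · Projected solution · Acyclic set · Persistent homology · Generalized Nash equilibrium problem

## 1 Introduction

Given $C\subseteq\mathbb R^n$, a bifunction $f$ and a constraint map $K:C\rightrightarrows C$, the quasiequilibrium problem is

$$\text{find } x\in K(x)\ \text{ s.t. } f(x,z)\ge0,\quad\forall z\in K(x).$$

It covers quasivariational inequalities and generalized Nash games. If the values of $K$ leave $C$, there may be no feasible point. Aussel et al. (2016) proposed projected solutions for this situation, and Cotrina and Zúñiga (2019) carried the notion over to bifunctions.

Castellani et al. (2023) proved existence for a closed convex, possibly unbounded, set $C$. Related results treat Banach or normed spaces (Bueno and Cotrina 2021; Bianchi et al. 2023; Castellani et al. 2024) and games with pseudocontinuous losses (Calderón and Cotrina 2023). All of them rely on convexity assumptions on the constraints or on the objective.

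For classical solutions, two topological substitutes for convexity are known. One requires an upper semicontinuous best reply map with contractible or acyclic values (Debreu 1952; Park 2000; Blagojević and Schütte 2025). The other requires contractible sublevel sets on a fixed feasible set (McClendon 1983). Neither covers constraint maps that are only lower semicontinuous and have nonclosed values, as Castellani et al. (2023) allow.

This paper removes the two convexity assumptions on the values from their theorem, without strengthening any other hypothesis. Theorem 1 gives exact projected solutions under homological conditions, which may fail on sets of optimal dimension. Theorem 2 treats upper semicontinuous bifunctions with arbitrary sublevel sets and has an optimal error term. Continuous selections need not exist under these hypotheses, so the proofs use chain maps instead. The last section deals with quasioptimization and Nash games.

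## 2 Preliminaries

For a nonempty closed convex set $C\subseteq\mathbb R^n$, the Euclidean projection $p_C$ is single-valued and continuous. We write $\operatorname{gph}\Phi$ and $\operatorname{fix}\Phi$ for the graph and the fixed point set of a set-valued map, whose values may be empty. For $O\subseteq D\times\mathbb R^d$ we put $O(y)=\{z:(y,z)\in O\}$.

Homology is singular, with coefficients in an arbitrary fixed field. The support of a chain $c$ is denoted by $|c|$. The boundary of a $0$-chain is the sum of its coefficients (the augmentation), so cycles are always reduced. An inclusion $A\subseteq B$ is *$k$-trivial* if every $k$-cycle in $A$ bounds in $B$. A set $A$ is *acyclic* if $\widetilde H_k(A)=0$ for all $k\ge0$; this includes contractible sets and the empty set. We use the acyclic carrier theorem, the Hopf trace formula and the Künneth formula (Munkres 1984), and the fact that open subsets of $\mathbb R^d$ have no homology in degrees $k\ge d$.

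A set $E\subseteq\mathbb R^N$ is *$k$-thin* if all its compact subsets have covering dimension at most $k$. We need two facts from Engelking (1978).

- Every finite open cover $\{V_j\}$ of a compact metric space of dimension at most $k$ admits an open cover $\{Y_j\}$, with $Y_j\subseteq V_j$, such that no point lies in more than $k+1$ of the sets $Y_j$.
- A separable metric space that is a countable union of closed sets of dimension at most $k$ has dimension at most $k$. Hence, if $S$ is closed and both $E\cap S$ and $E\setminus S$ are $k$-thin, then $E$ is $k$-thin.

Let $D\subseteq\mathbb R^N$. We call $\Phi:D\rightrightarrows\mathbb R^d$ *homologically lower semicontinuous* (h-lsc) if, for each $(y,z)\in\operatorname{gph}\Phi$ and each neighborhood $V$ of $z$, there are neighborhoods $U$ of $y$ in $D$ and $W\subseteq V$ of $z$ such that, for all $u\in U$,

$$\Phi(u)\cap V\neq\emptyset\quad\text{and}\quad \Phi(u)\cap W\subseteq\Phi(u)\cap V\ \text{ is $k$-trivial for }0\le k\le d-2.\tag{1}$$

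The first requirement is ordinary lower semicontinuity. The second is a homological form of the equi-local connectedness of Michael (1956).

**Lemma 1** *The following maps are h-lsc:*

(a) *a lower semicontinuous map with convex values;*

(b) *the intersection of an h-lsc map with a map whose graph is open;*

(c) *$\Phi\circ p$, where $\Phi$ is h-lsc and $p$ is a continuous function;*

(d) *the map equal to $G$ on a closed set $S\subseteq D$ and to $\Phi$ on $D\setminus S$, where $\Phi$ is h-lsc on $D$, $G$ is h-lsc on $S$, and $G(y)\subseteq\Phi(y)$ on $S$;*

(e) *$\Phi(y)=\{z:g_j(y,z)\le0,\ j=1,\dots,l\}$, where $g_j$ and $\nabla_zg_j$ are continuous and, at each point of the graph, some $v$ satisfies $\langle\nabla_zg_j,v\rangle<0$ for all active $j$.*

*Proof* For (a), take $W$ convex. For (b), shrink $U$ and $V$ so that $U\times V$ lies in the open graph. Item (c) is immediate. For (d), at a point $y\in S$ intersect the neighborhoods provided by $G$ and by $\Phi$; near any other point the map equals $\Phi$.

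For (e), choose $U$ and a ball $V'\subseteq V$ centered at $z$ such that, on $U\times V'$, the constraints inactive at $(y,z)$ are negative and the active ones decrease along $v$. Fix a small $s>0$, shrink $U$, and choose a ball $W$ centered at $z$ such that $W\cup(W+sv)\subseteq V'$ and all $g_j$ are negative on $U\times(W+sv)$. For $u\in U$, translation along $v$ deforms $\Phi(u)\cap W$, inside $\Phi(u)\cap V$, into the convex set $W+sv\subseteq\Phi(u)\cap V$. □

The next lemma moves cycles from a neighborhood of the graph into the values, which need not be closed.

**Lemma 2** *Let $\Phi:D\rightrightarrows\mathbb R^d$ be h-lsc and let $O\supseteq\operatorname{gph}\Phi$ be open in $D\times\mathbb R^d$. There is an open set $O'$, with $\operatorname{gph}\Phi\subseteq O'\subseteq O$, such that for all $y\in D$ and $0\le k\le d-1$ every $k$-cycle in $O'(y)$ is homologous in $O(y)$ to a cycle in $\Phi(y)$.*

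*Proof* Give $D\times\mathbb R^d$ the maximum of the two Euclidean distances, and let $B(\cdot,r)$ denote open balls. For $p=(y_p,z_p)\in\operatorname{gph}\Phi$ choose $r_d(p)>0$ with $B(p,r_d(p))\subseteq O$. Then, for $k=d-1,\dots,0$, choose $0<r_k(p)\le r_{k+1}(p)/5$ such that (1) holds with

$$U=B(y_p,5r_k(p)),\qquad W=B(z_p,5r_k(p)),\qquad V=B(z_p,r_{k+1}(p)).$$

Let $O'=\bigcup_pB(p,r_0(p))$ and fix $y\in D$. Call a singular simplex $s$ *small* if $\{y\}\times|s|\subseteq B(p,r_0(p))$ for some $p$.

For each small $k$-simplex $s$ with $k\le d-1$ we construct a $k$-chain $\varphi(s)$ in $\Phi(y)$, a $(k+1)$-chain $h(s)$ and a point $q_s\in\operatorname{gph}\Phi$ such that

$$\partial\varphi(s)=\varphi(\partial s),\qquad\partial h(s)=\varphi(s)-s-h(\partial s),$$

$$\{y\}\times\big(|s|\cup|\varphi(s)|\cup|h(s)|\big)\subseteq B(q_s,r_{k+1}(q_s)).$$

In degree $-1$, $\varphi$ is the identity and $h$ is zero. Let $p$ witness that $s$ is small. If $k=0$, take $q_s=p$, any point $\varphi(s)\in\Phi(y)\cap B(z_p,r_1(p))$, and the segment $h(s)$ from $s$ to $\varphi(s)$.

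If $k\ge1$, consider the ball $B(p,r_k(p))$ and the balls $B(q_{s'},r_k(q_{s'}))$ of the facets $s'$ of $s$. The first ball meets all the others. Hence they all lie in $B(q,5r_k(q))$, where $q$ is the center of one with the largest radius. Put $q_s=q$. The $(k-1)$-cycle $\varphi(\partial s)$ lies in $\Phi(y)\cap B(z_q,5r_k(q))$, so by (1) it bounds a chain $\varphi(s)$ in $\Phi(y)\cap B(z_q,r_{k+1}(q))$. Now $\varphi(s)-s-h(\partial s)$ is a cycle in the convex set $B(z_q,r_{k+1}(q))$, and it bounds a chain $h(s)$ there.

By barycentric subdivision, any $k$-cycle in $O'(y)$ is homologous there to a cycle $c$ made of small simplices. Then $\varphi(c)-c=\partial h(c)$, and $h(c)$ lies in $O(y)$. □

The nerve of a finite cover $\{U_j\}$ is the simplicial complex of the index sets $\alpha$ with $U_\alpha:=\bigcap_{j\in\alpha}U_j\ne\emptyset$. Simplicial chains are oriented, and all chain maps below preserve the augmentation.

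**Lemma 3** *Let $A\subseteq\mathbb R^N$ be nonempty and compact, and let $O_0\subseteq\dots\subseteq O_q$ be open in $A\times\mathbb R^d$, with $O_0(y)\ne\emptyset$ for all $y\in A$. Suppose that, for each $k<q$, the inclusion $O_k(y)\subseteq O_{k+1}(y)$ is $k$-trivial for $y$ outside a $k$-thin set. Then there are a finite open cover $\{U_j\}$ of $A$ and a chain map $c$, from the $q$-skeleton of its nerve to the singular chains of $\mathbb R^d$, such that $U_\alpha\times|c(\alpha)|\subseteq O_q$ for every simplex $\alpha$ of that skeleton.*

*Proof* We use induction on $q$. For $q=0$, cover $A$ by finitely many open sets $U_j$ with $U_j\times\{z_j\}\subseteq O_0$ and put $c(j)=z_j$.

Suppose that $\{U_j\}$ and $c$ have been found for $q=k$. Choose an open cover $\{V_j\}$ with $\operatorname{cl}V_j\subseteq U_j$. For each $(k+1)$-simplex $\alpha$ of the nerve let

$$Z_\alpha=\Big\{y\in\bigcap_{j\in\alpha}\operatorname{cl}V_j:\ c(\partial\alpha)\text{ does not bound in }O_{k+1}(y)\Big\}.$$

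A chain lying in $O_{k+1}(y)$ also lies in $O_{k+1}(u)$ for $u$ near $y$, so $Z_\alpha$ is compact. Since $c(\partial\alpha)$ is a $k$-cycle in $O_k(y)$ for $y\in U_\alpha$, the compact set $Z=\bigcup_\alpha Z_\alpha$ lies in the exceptional set. Thus $\dim Z\le k$.

Take a relatively open cover $\{Y_j\}$ of $Z$, with $Y_j\subseteq V_j$ and no point in more than $k+1$ members. The open sets $V_j\setminus(Z\setminus Y_j)$ cover $A$. Choose an open cover $\{W_j\}$ with $\operatorname{cl}W_j\subseteq V_j\setminus(Z\setminus Y_j)$.

For every $(k+1)$-simplex $\alpha$, the compact set $A_\alpha=\bigcap_{j\in\alpha}\operatorname{cl}W_j$ misses $Z$. So $c(\partial\alpha)$ bounds in $O_{k+1}(y)$ for all $y\in A_\alpha$. By the Lebesgue number lemma there is $\delta>0$, common to all $\alpha$, with the following property: for each nonempty $P\subseteq A_\alpha$ of diameter less than $\delta$, some chain $e$ satisfies

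$$\partial e=c(\partial\alpha),\qquad P\times|e|\subseteq O_{k+1}.\tag{2}$$

Take a finite open cover $\{U'_l\}$ of $A$ by sets of diameter less than $\delta$, with $U'_l\subseteq W_{\lambda(l)}$. Then $\lambda$ is a simplicial map between the nerves of $\{U'_l\}$ and $\{U_j\}$. Put $c'=c\circ\lambda_\#$ on the $k$-skeleton, and let $\alpha'$ be a $(k+1)$-simplex. If $\lambda$ is not injective on $\alpha'$, then $c'(\partial\alpha')=0$ and we set $c'(\alpha')=0$. Otherwise let $c'(\alpha')$ be the chain given by (2) for the oriented simplex $\alpha=\lambda(\alpha')$ and $P=U'_{\alpha'}$. This completes the induction. □

Both lemmas adapt established techniques. Increasing sequences of maps with trivial inclusions were used by Shchepin and Brodsky (1996), Uspenskij (1998) and Brodsky et al. (2002), and in homological form by Banakh and Cauty (2007) and Valov (2017). Thin exceptional sets appear in the selection theorems of Michael and Pixley (1980) and Michael (1980). For upper semicontinuous maps, degree-dependent bounds on such sets go back to Sklyarenko (see Górniewicz 2006).

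## 3 Existence of projected solutions

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $K:C\rightrightarrows\mathbb R^n$ and $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be given.

**Definition 1** A point $\bar x\in C$ is a *projected solution* if $\bar x=p_C(\bar y)$ for some $\bar y\in K(\bar x)$ such that $f(\bar y,z)\ge0$ for all $z\in K(\bar x)$.

Following Castellani et al. (2023), put $\widehat K=K\circ p_C$. We write

$$S=\operatorname{fix}\widehat K,\qquad G(y)=\{z\in\widehat K(y):f(y,z)<0\}\quad(y\in S).$$

The projected solutions are exactly the points $p_C(y)$ with $y\in S$ and $G(y)=\emptyset$.

**Theorem 1** *Let $K(C)$ be bounded. A projected solution exists if:*

(i) *$K$ is h-lsc with nonempty values;*

(ii) *$S$ is closed;*

(iii) *$f(y,y)\ge0$ for all $y\in S$;*

(iv) *the set $\{y\notin S:\widetilde H_k(\widehat K(y))\ne0\}$ is $k$-thin for $k=0,\dots,n-1$;*

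(v) *$G$ is h-lsc on $S$;*

(vi) *the set $\{y\in S:\widetilde H_k(G(y))\ne0\}$ is $k$-thin for $k=0,\dots,n-1$.*

We deduce this from a statement with several blocks of variables, which will also serve for games. A *tower* on $D$ is a sequence $\Phi_0\subseteq\dots\subseteq\Phi_d$ of h-lsc maps $D\rightrightarrows\mathbb R^d$ such that, for each $k<d$, the inclusion $\Phi_k(y)\subseteq\Phi_{k+1}(y)$ is $k$-trivial for $y$ outside a $k$-thin set.

**Proposition 1** *Write $y=(y_1,\dots,y_m)\in\mathbb R^N=\prod_{i=1}^m\mathbb R^{n_i}$. For each $i$ suppose that:*

- *$\Psi_i:\mathbb R^N\rightrightarrows\mathbb R^{n_i}$ is h-lsc, with nonempty values and bounded range;*
- *$S_i=\{y:y_i\in\Psi_i(y)\}$ is closed, and $\{y\notin S_i:\widetilde H_k(\Psi_i(y))\neq0\}$ is $k$-thin for $0\le k<n_i$;*
- *$G_{i,0}\subseteq\dots\subseteq G_{i,n_i}$ is a tower on $S_i$ with $G_{i,n_i}(y)\subseteq\Psi_i(y)\setminus\{y_i\}$.*

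*Then there is $\bar y\in\bigcap_iS_i$ such that $G_{i,0}(\bar y)=\emptyset$ for all $i$.*

*Proof* We argue by contradiction.

*Step 1: pasting.* Let $\Phi_{i,k}$ equal $G_{i,k}$ on $S_i$ and $\Psi_i$ elsewhere; this is the pasting used by Castellani et al. (2023). By Lemma 1(d) and the sum property of thin sets, these maps form a tower on $\mathbb R^N$ for each $i$. Moreover $y_i\notin\Phi_{i,n_i}(y)$ for all $y$.

Let $X_i$ be a closed cube whose interior contains the range of $\Psi_i$, and let $X=\prod_iX_i$. Since the conclusion fails, the open sets $\{y:\Phi_{i,0}(y)\ne\emptyset\}$ cover $X$. Hence $X$ is a union of compact sets $A_1,\dots,A_m$ such that $\Phi_{i,0}$ has nonempty values on $A_i$.

*Step 2: a chain map for each block.* Fix $i$ with $A_i\ne\emptyset$ and restrict the tower to $A_i$. For $n_i\le k\le N$ put

$$O_k=\{(y,z)\in A_i\times\operatorname{int}X_i:z\ne y_i\}.$$

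For $k=n_i-1,\dots,0$, let $O_k$ be the set obtained by applying Lemma 2 to $\Phi_{i,k}$ and $O_{k+1}$. If $k<n_i$, a $k$-cycle in $O_k(y)$ is homologous in $O_{k+1}(y)$ to a cycle in $\Phi_{i,k}(y)$. For $y$ outside a $k$-thin set, the latter bounds in $\Phi_{i,k+1}(y)\subseteq O_{k+1}(y)$. If $k\ge n_i$, the open set $O_k(y)\subseteq\mathbb R^{n_i}$ has no $k$-th homology. So Lemma 3 applies with $q=N$ and yields $\{U_j\}$ and $c$.

Choose an open cover $\{V_j\}$ of $A_i$ with $\operatorname{cl}V_j\subseteq U_j$, and a Lebesgue number $\eta_i$ for it. By compactness there is $\delta_i>0$ such that $\|z-y_i\|\ge\delta_i$ whenever $y\in V_\alpha$ and $z\in|c(\alpha)|$.

Now fix a triangulation $T$ of $X$ whose mesh $\mu$ is smaller than all the numbers $\delta_i$ and $\eta_i/2$. Let $T_i$ consist of the simplices meeting $A_i$ and their faces. For each vertex $v$ of $T_i$ choose $\nu(v)$ such that $V_{\nu(v)}$ contains all points of $A_i$ within distance $\mu$ of $v$. If $\sigma\in T$ and $y\in\sigma\cap A_i$, then $y\in V_{\nu(v)}$ for all vertices $v$ of $\sigma$. Thus $\nu$ is a simplicial map from $T_i$ to the $N$-skeleton of the nerve, and $\tau_i=c\circ\nu_\#$ satisfies

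$$\|z-y_i\|>\mu\quad\text{if } y\in\sigma\cap A_i,\ \rho\text{ is a face of }\sigma,\ z\in|\tau_i(\rho)|.\tag{3}$$

As $X_i$ is convex, $\tau_i$ extends to a chain map from all of $T$ to the singular chains of $X_i$. If $A_i=\emptyset$, let $\tau_i$ be any such chain map.

*Step 3: the trace.* Order the vertices of $T$. Composing the Alexander–Whitney diagonal with the cross product gives a chain map from $T$ to the singular chains of $X$:

$$\tau[v_0,\dots,v_k]=\sum_{0=k_0\le k_1\le\dots\le k_m=k}\tau_1[v_{k_0},\dots,v_{k_1}]\times\dots\times\tau_m[v_{k_{m-1}},\dots,v_{k_m}].$$

For $m=1$ this is just $\tau_1$. Every $y\in\sigma$ belongs to some $A_i$, so (3) gives

$$\|z-y\|>\mu\quad\text{for all }\sigma\in T,\ y\in\sigma,\ z\in|\tau(\sigma)|.\tag{4}$$

Consider the singular simplices $s$ contained in the open star of some vertex of $T$. The smallest subcomplex of $T$ containing $|s|$ is star-shaped with respect to that vertex, hence acyclic. The acyclic carrier theorem gives a chain map $\pi$ from these simplices to the simplicial chains of $T$, with $\pi(s)$ in that subcomplex.

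For large $r$, the iterated barycentric subdivision $\mathrm{Sd}^r\tau(\sigma)$ consists of such simplices for every $\sigma$. So $\psi=\pi\circ\mathrm{Sd}^r\circ\tau$ is a chain endomorphism of $T$. Each simplex occurring in $\psi(\sigma)$ is a face of a simplex that meets $|\tau(\sigma)|$. By (4), $\sigma$ does not occur in $\psi(\sigma)$, and so $\psi$ has trace zero in every degree.

On the other hand, $X$ is convex and $\psi$ preserves the augmentation. By the Hopf trace formula, the alternating sum of these traces is $1$, a contradiction. □

*Proof of Theorem 1* Apply Proposition 1 with $m=1$, $\Psi_1=\widehat K$ and $G_{1,k}=G$ for all $k$. The map $\widehat K$ is h-lsc by Lemma 1(c). The constant sequence $G$ is a tower by (v) and (vi), and $y\notin G(y)$ by (iii). We obtain $\bar y\in S$ with $G(\bar y)=\emptyset$. □

We now discuss the hypotheses.

**Remark 1** Theorem 2 of Castellani et al. (2023), which contains their Theorem 1, assumes that $K(C)$ is bounded, that (ii) and (iii) hold, that $K$ is lower semicontinuous with nonempty convex values, and that $G$ is lower semicontinuous with convex values. By Lemma 1(a), it is the special case of Theorem 1 in which all values are convex. The sets in (iv) and (vi) are then empty.

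**Remark 2** By Lemma 1(b), condition (v) follows from (i) if $f$ is upper semicontinuous on $S\times\mathbb R^n$. By Lemma 1(e), (i) and (ii) hold for any feasible system of smooth inequalities satisfying the Mangasarian–Fromovitz condition.

Thin sets can be large. The points with at most $k$ rational coordinates form a $k$-dimensional set of full measure (Engelking 1978), so in degree $k$ it suffices to check (iv) and (vi) on its complement.

**Example 1** Let $C=\mathbb R\times(-\infty,0]$ and

$$K(x)=\Big\{z\in\mathbb R^2:z_1^2\le4,\ 1\le z_2-z_1^2\le2+\tfrac1{1+x_1^2}\Big\},\qquad f(y,z)=y_1\,\phi(z_1-y_1),$$

where $\phi(t)=\max\{-1,\min\{t,1\}\}\,(2+\cos2\pi t)$. The values of $K$ are nonconvex and miss $C$. Since $\phi(t)$ has the sign of $t$, the change of variables $z\mapsto(z_1,z_2-z_1^2)$ takes $\widehat K(y)$ and $G(y)$ to convex sets. Theorem 1 applies by Remark 2, and the only projected solution is $(0,0)$.

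Best replies are not acyclic here. For $y_1=2$, the minimizers of $f(y,\cdot)$ on $\widehat K(y)$ form four disjoint segments.

**Example 2** Let $P$ be a real projective plane smoothly embedded in the open unit ball of $C=\mathbb R^4$, and let $\gamma:S^1\to P$ be a noncontractible loop. With $x'=(x_1,x_2)$, put $K(x)=P$ if $\|x'\|<1$, and $K(x)=\{\gamma(x'/\|x'\|)\}$ otherwise. This map is h-lsc by Lemma 1(d), its values are acyclic over $\mathbb Q$, and $S=P$. So (i), (ii) and (iv) hold. Yet $K$ has no continuous selection, because one would contract $\gamma$ in $P$.

The next two examples show that the homological hypotheses are sharp in every degree.

**Example 3** *For no $k$ can "$k$-thin" be replaced by "$(k+1)$-thin" in (iv) or (vi).* Fix $0\le k\le n-1$ and write $y=(y',y'')\in\mathbb R^{k+1}\times\mathbb R^{n-k-1}$. Let $C=B'\times B''$ be the product of the closed unit balls, let $K\equiv C$, and let

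$$f(y,z)=\min\{-\|z'-y'\|,\ \langle y'',z''-y''\rangle\}.$$

There is no projected solution, since $f(y,z)<0$ whenever $z'\neq y'$. As a pair of spaces,

$$(C,G(y))=(B',B'\setminus\{y'\})\times\big(B'',\{z''\in B'':\langle y'',z''-y''\rangle<0\}\big).$$

The first factor has homology only if $\|y'\|<1$, and only in degree $k+1$. The second has homology only if $y''=0$, and only in degree $0$. By the Künneth formula, $G(y)$ is acyclic except on the $(k+1)$-dimensional disc $\{\|y'\|<1,\ y''=0\}$, where only $\widetilde H_k$ is nonzero. All other hypotheses of Theorem 1 hold.

For (iv), use $G$ itself as the constraint map. It is h-lsc with nonempty values, and $G\circ p_C$ has no fixed point. The exceptional set is the same disc, because that disc lies in the interior of $C$.

**Example 4** *No degree $j\in\{0,\dots,n-2\}$ can be omitted from (1).* Write $y=(y',y'')\in\mathbb R^{j+2}\times\mathbb R^{n-j-2}$. Let $C=\mathbb R^n$ and let $B$ be the open unit ball. For $y'\ne0$ put

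$$K(y)=B\setminus\{(ty',z''):t\ge1,\ \langle y'',z''-y''\rangle\ge0\},$$

and for $y'=0$ put $K(y)=\{z\in B:z_1>0\}$. The removed set avoids $0$ and is stable under dilations by factors at least $1$. Hence all values are nonempty, open and star-shaped. Also $S=\emptyset$, so there is no projected solution for any $f$.

Over $\{y'\ne0\}$ the graph is open, and (1) holds. If $y'=0$ and $z\in K(y)$, take an arbitrarily small product of open balls $W=W'\times W''$ around $z$, with closure in $K(y)$. For $u$ near $y$, either $K(u)\supseteq W$, or $(W,K(u)\cap W)$ is the product of a pair $(W',W'\setminus\text{line})$ and a pair of convex sets. Thus $K(u)\cap W$ is nonempty and has reduced homology at most in degree $j$. So $K$ satisfies all of (1) except in degree $j$.

**Remark 3** Finite dimension is essential. In $\ell^2$ let $C=\{z:0\le z_j\le1/j\}$, $K\equiv C$ and $f(y,z)=-\|z-y\|$. No solution exists, although $G(y)=C\setminus\{y\}$ satisfies (1) in all degrees and is acyclic. Indeed, for a compact subset of $G(y)$ there is $r$ such that each of its points differs from $y$ in one of the first $r$ coordinates. Moving coordinate $r+1$ to a constant different from $y_{r+1}$ deforms it, within $G(y)$, into a convex subset of $G(y)$.

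We now drop assumption (vi) and measure what is lost. For a real function $h$ on a set $Z$ define

$$\beta_k(h,Z)=\inf\big\{b\ge0:\ \{z\in Z:h(z)<t-b\}\subseteq\{z\in Z:h(z)<t\}\text{ is $k$-trivial for all }t\le0\big\}.$$

This number, possibly infinite, is the longest persistence of a $k$-dimensional homology class below level $0$, in the sense of Edelsbrunner et al. (2002). It vanishes if $Z$ is convex and $h$ is quasiconvex.

If $h$ is upper semicontinuous, every real $b\ge\beta_k(h,Z)$ has the property in the definition. Indeed, a cycle in $\{h<t-b\}$ has compact support, so it lies in $\{h<t-b-\varepsilon\}$ for some $\varepsilon>0$, and therefore bounds in $\{h<t\}$.

**Theorem 2** *Let $K(C)$ be bounded, let (i)–(iv) hold, and let $f$ be upper semicontinuous on $S\times\mathbb R^n$. For $k=0,\dots,n-1$ let $b_k:S\to[0,\infty)$ be upper semicontinuous, with*

$$\beta_k\big(f(y,\cdot),\widehat K(y)\big)\le b_k(y)\quad\text{for all $y\in S$ outside a $k$-thin set}.$$

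*Then there are $\bar x\in C$ and $\bar y\in K(\bar x)$, with $\bar x=p_C(\bar y)$, such that*

$$f(\bar y,z)\ge-\sum_{k=0}^{n-1}b_k(\bar y),\quad\forall z\in K(\bar x).\tag{5}$$

*In particular, a projected solution exists if $\sum_kb_k(y)<-\inf_{z\in\widehat K(y)}f(y,z)$ at every $y\in S$ with $G(y)\ne\emptyset$.*

*Proof* For $y\in S$ and $k=0,\dots,n$ put

$$G_k(y)=\Big\{z\in\widehat K(y):f(y,z)+\sum_{j=k}^{n-1}b_j(y)<0\Big\}.$$

These maps increase with $k$ and are h-lsc by Lemma 1(b). The observation preceding the theorem, with $t=-\sum_{j>k}b_j(y)$ and $b=b_k(y)$, shows that they form a tower. Also $y\notin G_n(y)$ by (iii). Proposition 1 gives $\bar y\in S$ with $G_0(\bar y)=\emptyset$, which is (5). Under the last hypothesis, (5) forces $G(\bar y)=\emptyset$. □

A similar accumulation of errors over the homological degrees occurs in the approximate nerve theorem of Govc and Skraba (2018). In (5) it cannot be avoided.

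**Example 5** *The bound (5) is attained for all constants $b_0,\dots,b_{n-1}\ge0$.* Put $a_j=b_{j-1}+\dots+b_{n-1}$ for $1\le j\le n$, and $a_{n+1}=0$. Let $I=[-a_1-1,a_1+1]$, $C=I^n$, $K\equiv C$ and

$$f(y,z)=-\max_{1\le j\le n}\min\{a_j,|z_j-y_j|\}.$$

Then $\min_{z\in C}f(y,z)=-\sum_kb_k$ for every $y\in C$.

For $s\ge0$ let $L_s=\{z\in C:f(y,z)<-s\}$, and let $l$ be the number of indices with $a_j>s$. If $l=0$, then $L_s$ is empty. Otherwise

$$(C,L_s)=\prod_{j=1}^l\big(I,\ I\setminus[y_j-s,y_j+s]\big)\times I^{n-l},$$

and each of the $l$ pairs has homology at most in degree $1$. By the Künneth formula, $\widetilde H_k(L_s)\neq0$ is possible only if $l=k+1$, that is, $a_{k+2}\le s<a_{k+1}$. This half-open interval has length $b_k$. So one of $\widetilde H_k(L_{s+b_k})$ and $\widetilde H_k(L_s)$ always vanishes, and $\beta_k(f(y,\cdot),C)\le b_k$.

We close the section by comparing with the other results cited above.

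- The finite-dimensional theorem of Cotrina and Zúñiga (2019, Theorem 3) is contained in that of Castellani et al. (2023), hence in Theorem 1.
- The selection theorems of Michael (1956), Shchepin and Brodsky (1996) and Brodsky et al. (2002) use closed or complete values and homotopy conditions. Theorem 1 needs neither, and it admits maps with no selection (Example 2).
- The best reply theorems do not cover Example 1. We do not claim to contain them, nor the infinite-dimensional results, which extend the convex theory in other directions.

## 4 Two special cases

### 4.1 Quasioptimization problem

Given $h:\mathbb R^n\to\mathbb R$, a projected solution of the quasioptimization problem is a point $\bar x=p_C(\bar y)$ such that $\bar y$ minimizes $h$ on $K(\bar x)$.

**Theorem 3** *Let $K(C)$ be bounded, let (i), (ii) and (iv) hold, and let $h$ be continuous. Suppose that constants $b_k\ge0$ satisfy $\beta_k(h-h(y),\widehat K(y))\le b_k$ for all $y\in S$ and $0\le k<n$. Then there is $\bar y\in S$ such that, with $\bar x=p_C(\bar y)$,*

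$$h(\bar y)\le\inf_{K(\bar x)}h+b_0+\dots+b_{n-1}.$$

*Moreover, a projected solution exists whenever $\{z\in\widehat K(y):h(z)<h(y)\}$ is acyclic for all $y\in S$.*

*Proof* Take $f(y,z)=h(z)-h(y)$. The first assertion follows from Theorem 2, and the second from Theorem 1 and Remark 2. □

The second assertion contains Theorem 4 of Castellani et al. (2023), where $K$ has convex values and $h$ is quasiconvex.

### 4.2 Generalized Nash equilibrium problem

Player $i\in\{1,\dots,m\}$ has a nonempty closed convex set $C_i\subseteq\mathbb R^{n_i}$, a loss $\theta_i:\mathbb R^N\to\mathbb R$ and a constraint map $K_i:C\rightrightarrows\mathbb R^{n_i}$. Here $C=\prod_iC_i$ and $N=\sum_in_i$. Put

$$\widehat K_i=K_i\circ p_C,\qquad S_i=\{y:y_i\in\widehat K_i(y)\},\qquad f_i(y,z_i)=\theta_i(z_i,y_{-i})-\theta_i(y).$$

A projected solution is a point $p_C(\bar y)$ such that, for all $i$, $\bar y\in S_i$ and $f_i(\bar y,\cdot)\ge0$ on $\widehat K_i(\bar y)$. Treating the players as separate blocks gives each of them an error that involves only that player's own data.

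**Theorem 4** *Suppose that, for each $i$:*

(a) *$K_i$ is h-lsc with nonempty values and bounded range, $S_i$ is closed, and $\theta_i$ is continuous;*

(b) *$\{y\notin S_i:\widetilde H_k(\widehat K_i(y))\neq0\}$ is $k$-thin for $0\le k<n_i$;*

(c) *for $0\le k<n_i$, the function $b_{i,k}:S_i\to[0,\infty)$ is upper semicontinuous and $\beta_k(f_i(y,\cdot),\widehat K_i(y))\le b_{i,k}(y)$ for all $y\in S_i$ outside a $k$-thin set.*

*Then there are $\bar y$ and $\bar x=p_C(\bar y)$ such that, for all $i$, $\bar y_i\in K_i(\bar x)$ and*

$$\theta_i(\bar y)\le\theta_i(z_i,\bar y_{-i})+\sum_{k=0}^{n_i-1}b_{i,k}(\bar y),\quad\forall z_i\in K_i(\bar x).$$

*If (a) and (b) hold and every set $\{z_i\in\widehat K_i(y):f_i(y,z_i)<0\}$ with $y\in S_i$ is acyclic, then a projected solution exists.*

*Proof* Apply Proposition 1 with $\Psi_i=\widehat K_i$ and

$$G_{i,k}(y)=\Big\{z_i\in\widehat K_i(y):f_i(y,z_i)+\sum_{j=k}^{n_i-1}b_{i,j}(y)<0\Big\}.$$

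These maps form a tower as in the proof of Theorem 2, and $y_i\notin G_{i,n_i}(y)$ because $f_i(y,y_i)=0$. For the last assertion use the constant towers obtained by setting all $b_{i,j}=0$. □

For continuous losses, Theorem 4 contains Theorem 3.5 of Calderón and Cotrina (2023). That result assumes continuous constraint maps with compact convex values and losses that are quasiconvex in the player's own variable.

The error term is again optimal. Let two players have the cube $Q=I^n$ of Example 5 as their constant strategy set, and with $f$ from that example put $\theta_1(y)=f(p_Q(y_2),y_1)$ and $\theta_2(y)=\|y_1-y_2\|$. Then (c) holds with $b_{1,k}=b_k$ and $b_{2,k}=0$. Whenever the second player replies optimally, the first can gain exactly $b_0+\dots+b_{n-1}$.
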